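# Auction Design under Unknown Belief Disagreement: Safe Premiums and the Value of Knowing Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller knows the distribution of values but not how buyers misperceive their competition. Values are i.i.d. and regular, with a continuous positive density on a bounded interval. We call a mechanism *safe* if, at every belief profile, its designated equilibrium satisfies statewise participation, pays no subsidies, and earns at least Myerson's revenue. We construct one safe mechanism that earns strictly more whenever some buyer is not optimistic in a likelihood-ratio sense. With three or more buyers, this covers every incorrect i.i.d. belief whose likelihood ratio is bounded above and away from zero. Conversely, no safe mechanism profits from an optimist whose rivals hold correct beliefs. We then identify two regimes in which knowing the beliefs is worth almost nothing. When disagreement is uniformly small, one mechanism, safe on that neighborhood, earns the known-belief optimum up to an arbitrarily small multiple of the disagreement. With $m$ buyers, a safe mechanism closes a $1-o(1)$ share of the gap between Myerson's revenue and full surplus, provided each buyer's i.i.d. belief has a bounded density ratio and lies more than $2(\log m)^3/\sqrt m$ from the truth in Kolmogorov distance. This scale is sharp up to logarithmic factors, even for a seller who knows the beliefs.

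*Subject classifications:* Games/group decisions: bidding/auctions.

## 1. Introduction

Lu and Zhang (2026b) show that a seller can beat the optimal correct-belief auction when buyers misjudge their rivals, even if she pays no subsidies and never leaves a buyer with a loss. Their nominal designs take the mistaken beliefs as an input, and the resulting *belief premium* appears fragile. Under their score conditions, a three-band contract that stays truthful on an interval of beliefs, however short, earns no more than the correct-belief optimum. Since auction records reveal little about beliefs, this casts doubt on whether an operator can collect the premium at all.

Consider two buyers with values uniform between \$0 and \$120. The second-price auction with a \$60 reserve is optimal under correct beliefs and earns \$50. Now offer one buyer an option. If she commits to bid at least \$90, she pays a flat \$65 whenever her rival bids at most \$90. Against higher bids she pays the usual second price.

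The flat price equals the true average second price on that event, so the option costs the seller nothing. A buyer with a value below \$65 has no reason to accept it, and acceptance never lowers a bid. Whatever the buyer believes, she suffers no loss and the seller earns at least \$50. Suppose, however, that she regards her rival's value as the larger of two uniform draws. She then puts the average second price at \$68.89 and accepts whenever her value exceeds \$70.58. Values between \$70.58 and \$90 now bid \$90, and revenue rises to \$50.48.

The example raises two questions. Which beliefs can a seller exploit without knowing them and without risking revenue? How much of the known-belief premium can she collect?

Our first contribution characterizes the exploitable beliefs (Theorem 1). Call a buyer *optimistic* if her likelihood ratio to the truth never rises with the second price she faces. A lottery over options like the one above is safe and gains strictly from every buyer who is not optimistic. No safe mechanism, whatever its message space, gains from an optimist whose rivals are correct. With at least three buyers, no incorrect i.i.d. belief in our class is optimistic. Myerson's auction is therefore dominated even when losers pay nothing, winners pay at most their values, and no one is subsidized.

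Our second contribution measures the value of knowing beliefs. For small disagreement, we compute the first-order premium of the best mechanism tailored to known beliefs. One menu, safe on a neighborhood of correct beliefs, collects this premium up to an arbitrarily small multiple of the disagreement, in all directions at once (Theorem 2).

For large markets, we construct a safe mechanism that collects almost all of the rent that Myerson's auction leaves to buyers. It does so for all i.i.d. beliefs with bounded density ratios whose error exceeds $m^{-1/2}$ by a polylogarithmic factor. Slightly below that scale, even a seller who knows the beliefs collects a vanishing share (Theorem 3).

**Outline.** Section 2 discusses earlier work, and Section 3 sets up the benchmarks. Section 4 introduces the auction format and characterizes exploitable beliefs. Section 5 compares unknown with known beliefs, and Section 6 concludes. The appendices contain the proofs and verify the example.

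## 2. Related Literature

The closest antecedents are Lu and Zhang (2026a,b), who design payments and allocations for known subjective laws. We adopt their subjective equilibrium, statewise participation, and nonnegative-payment constraint, with a continuum of values. The upper bound in Theorem 2 uses their fractional-knapsack dual for rent delivery (2026b, Proposition 1). Their interval ceiling (2026b, Proposition 11), like the results of Lopomo et al. (2021), concerns a report that must be optimal under many beliefs. Our mechanisms avoid that ceiling because buyers with the same value and different beliefs may act differently.

Chung and Ely (2007) and Pham and Yamashita (2024) give worst-case foundations for dominant-strategy auctions. Börgers (2017) shows that, with at least three bidders, the optimal such auction is nevertheless weakly dominated. Our safety criterion is his dominance requirement, which Börgers et al. (2024) study more generally. His construction adds side bets under interim participation. We obtain dominance with two or more buyers under statewise participation, identify the exploitable beliefs, and compare the gain with the known-belief optimum.

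Several ingredients have precedents. Eliaz and Spiegler (2008) screen privately known priors with menus of contingent contracts. Buy prices raise revenue from risk-averse bidders (Budish and Takeyama 2001), and insurance does so from ambiguity-averse bidders (Bose et al. 2006). Li and Dworczak (2021) improve on simple mechanisms by allowing strategic confusion that cannot hurt the designer. As in Börgers and Li (2019), our buyers need only first-order beliefs. Tang et al. (2026) seek simultaneous guarantees across information regimes when pricing for one buyer with an unreliable signal.

**Notation.** Write $a_+=\max\{a,0\}$ and $\mathbf 1\{\cdot\}$ for indicators. Logarithms are natural.

## 3. Environment and Revenue Benchmarks

One object, worthless to its seller, is for sale to $m\ge2$ risk-neutral buyers. Their private values are independent draws from $F$ on $[0,1]$, with continuous density $f>0$. Put $k(v)=(1-F(v))/f(v)$. The virtual value $\varphi(v)=v-k(v)$ is strictly increasing, with root $r\in(0,1)$.

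A buyer's *state* $s\in[0,1]^{m-1}$ lists her rivals' values and has objective law $\Phi=F^{\otimes(m-1)}$. We write $\mathbb E$ for expectation over $s\sim\Phi$, and $\bar{\mathbb E}$ when her own value $v\sim F$ is also integrated. Her second price is $t(s)=\max\{r,s_1,\dots,s_{m-1}\}$. Let $P(v)=\Phi(t\le v)$. The price $t$ has an atom $P(r)>0$ at $r$ and density $q=(m-1)F^{m-2}f$ on $(r,1]$.

The second-price auction with reserve $r$ has allocation, rent, and expected rent
$$p^\circ(v,s)=\mathbf 1\{t\le v\},\qquad u^\circ(v,s)=(v-t)_+,\qquad U^\circ(v)=\mathbb E u^\circ=\int_0^vP(y)\,dy .$$
It earns $R_0$, the expectation of $\max_i\varphi(v_i)_+$, which is optimal under correct beliefs (Myerson 1981). Full surplus $S$ is the expected highest value.

**Beliefs.** Buyer $i$ evaluates states under the law $\Lambda_i\,d\Phi$. Her *belief* $\Lambda_i$ lies in the set $\mathcal L$ of densities that are bounded above and away from zero. It is *correct* if $\Lambda_i=1$. It is a *product belief* if $\Lambda_i(s)=\prod_j\ell_i(s_j)$, so that she regards rivals' values as independent draws from $G_i$, where $dG_i=\ell_i\,dF$. Write $h_i=\Lambda_i-1$ and $\boldsymbol\Lambda=(\Lambda_1,\dots,\Lambda_m)$.

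**Equilibrium and the known-belief benchmark.** A mechanism maps action profiles to winning probabilities and expected payments. In a *subjective equilibrium* (SE), each value of each buyer best responds to the rivals' strategies, weighting states by her own belief. An SE induces allocations $p_i(v,s)$, payments $x_i(v,s)$, and rents $u_i=vp_i-x_i$. We require statewise participation and nonnegative payments:
$$0\le u_i(v,s)\le v\,p_i(v,s)\qquad\text{for all }i,v,s.\tag{IR}$$
Charging $x_i/p_i$ upon winning then leaves losers with no transfer and winners with a price in $[0,v]$. Revenue is $\sum_i\bar{\mathbb E}x_i$. The *known-belief optimum* $R^*(\boldsymbol\Lambda)$ is the supremum of revenue over all mechanisms and SEs at $\boldsymbol\Lambda$ that satisfy (IR). Thus $R_0\le R^*(\boldsymbol\Lambda)\le S$.

**Unknown beliefs.** A *plan* for a buyer assigns a possibly mixed action to each pair of own value and own belief. It cannot depend on rivals' beliefs, so the seller cannot learn one buyer's belief by asking another.

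**Definition 1 (Safe mechanisms).** A mechanism with a plan for each buyer is *safe on* $\mathcal L'\subseteq\mathcal L$ if, at every $\boldsymbol\Lambda\in(\mathcal L')^m$, the plans form an SE that satisfies (IR) and has revenue $\operatorname{Rev}(\boldsymbol\Lambda)\ge R_0$. It is *safe* if it is safe on $\mathcal L$.

**Lemma 1 (Rent and allocation accounting).** *In every SE satisfying (IR):*

*(i) $\mathbb E[\Lambda_iu_i(v,\cdot)]=\int_0^v\mathbb E[\Lambda_ip_i(y,\cdot)]\,dy$, and hence $\bar{\mathbb E}[\Lambda_i(kp_i-u_i)]=0$;*

*(ii) the virtual-surplus loss $L=R_0-\sum_i\bar{\mathbb E}[\varphi(v)p_i]$ satisfies*
$$L\ge\tfrac12\sum_i\bar{\mathbb E}\bigl[\,|p_i-p^\circ|\,|\varphi(v)-\varphi(t)|\,\bigr].$$

## 4. Contracts as Bidding Commitments

A seller who knows a buyer's belief can charge for a price schedule that the buyer overvalues. A seller who does not know it cannot set that charge. She can instead attach the schedule to a minimum bid, so that a buyer who wants it pays by bidding higher.

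### 4.1. The Commitment Auction

A *contract* $(z,b)$ consists of a minimum bid $z\in[0,1]$ and a bounded measurable payment adjustment $b(s)$, with $b=0$ on $\{t>z\}$ and $\mathbb Eb\ge0$. A *menu* is a set of contracts that includes the null contract $(0,0)$ and uses finitely many minimum bids. For each such bid and each $\Lambda\in\mathcal L$, the minimum of $\mathbb E[\Lambda b]$ over the corresponding contracts must be attained.

The *commitment auction* for a menu runs as follows.

1. Each buyer submits a report $\hat v_i\in[0,1]$, a contract $(z_i,b_i)$, and a bid $w_i\in[z_i,1]$.
2. The seller draws a *lead* buyer uniformly. She runs the second-price auction with reserve $r$ on the lead's bid and the other buyers' reports. Ties go to the lead and are otherwise broken by index.
3. Let $p_i$ and $\bar x_i$ be buyer $i$'s winning probability and payment in that auction, averaged over the draw. Her final expected payment is $x_i=(\bar x_i+b_i(\hat v_{-i}))_+$, collected only when she wins.

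The last step is well defined because $p_i\ge1/m$ wherever $b_i\ne0$. For a buyer with value $v$ and belief $\Lambda$, define the *gain* from a contract by
$$g(v;z,b)=-\mathbb E[\Lambda b]-\frac1m\,\mathbb E\bigl[\Lambda\,(t-v)_+\mathbf 1\{t\le z\}\bigr].\tag{1}$$

The *prescribed plan* fixes one minimizer of $\mathbb E[\Lambda b]$ for each $z$. Among these it selects the contract $(z(v),b_v)$ with the largest gain, breaking ties toward the smallest $z$. It reports $\hat v=v$ and bids $w(v)=\max\{v,z(v)\}$. A non-null contract is thus chosen only if its gain is positive.

Let $K(w)$ be the expected revenue of the second-price auction with reserve $r$ when one bid is $w$ and the others are drawn from $F$. It is nondecreasing. Above $r$, its derivative is the probability that $w$ is the second-highest bid:
$$K'(w)=(m-1)(1-F(w))F(w)^{m-2}=k(w)q(w)>0,\qquad r<w<1.\tag{2}$$

**Lemma 2 (Revenue of a commitment auction).** *Fix $\boldsymbol\Lambda$. If $\bar x_i+b_i\ge0$ at every value profile under the prescribed plans, those plans form an SE and*
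$$\operatorname{Rev}(\boldsymbol\Lambda)-R_0=\sum_i\int_0^1\Bigl\{\frac{K(w_i(v))-K(v)}m+\mathbb Eb_{i,v}\Bigr\}f(v)\,dv.\tag{3}$$
*Both terms in the braces are nonnegative.*

It remains to choose menus that attract mistaken buyers without tempting any of them into a statewise loss.

### 4.2. When a Belief Can Be Exploited Safely

Take $r<y<z<1$ and an event $B\subseteq\{t\le y\}$ such that
$$a=\frac{\mathbb E[(t-y)\mathbf 1\{y<t\le z\}]}{\mathbb E[(y-t)\mathbf 1_B]}\le1 .$$
The *cap contract* $(y,z,B)$ has minimum bid $z$ and adjustment
$$b=\frac1m\Bigl[a(y-t)\mathbf 1_B-(t-y)\mathbf 1\{y<t\le z\}\Bigr].$$
It caps the lead's price at $y$ against rivals up to $z$. A surcharge on $B$ finances the cap, so $\mathbb Eb=0$.

**Definition 2 (Optimistic beliefs).** A belief $\Lambda$ is *optimistic* if, outside a $\Phi$-null set of states, $t(s)<t(s')$ implies $\Lambda(s)\ge\Lambda(s')$. This includes the correct belief.

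**Theorem 1 (Safely exploitable beliefs).**

*(i) There is a safe mechanism, depending only on $F$ and $m$, with $\operatorname{Rev}(\boldsymbol\Lambda)>R_0$ whenever at least one buyer's belief is not optimistic. It is a lottery over commitment auctions that each offer one cap contract.*

*(ii) If one buyer's belief is optimistic and all other beliefs are correct, every safe mechanism earns exactly $R_0$.*

Part (ii) comes from participation under extreme beliefs. A buyer who is nearly certain of an event can obtain the best terms on that event, and (IR) protects her on its complement. A correct-belief buyer can imitate her. Safety therefore rules out rents that are more dispersed than second-price rents. An optimist already receives those rents in the states she overweights, and the proof shows that she cannot safely be offered less.

**Corollary 1 (Product beliefs).** *If $m\ge3$, the mechanism of Theorem 1(i) earns more than $R_0$ whenever some buyer holds an incorrect product belief.*

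The nominal optima of Lu and Zhang (2026b) can have untruthful equilibria with low revenue. For cap contracts that ignore differences among reports below the reserve, including the one in the Introduction, the guarantee needs no equilibrium selection.

**Proposition 1 (Undominated play).** *Offer one cap contract whose event $B$ depends on $s$ only through $(\max\{s_j,r\})_j$. If no value of any buyer uses a weakly dominated action, revenue is at least $R_0$.*

## 5. Knowledge of Beliefs and Its Revenue Value

### 5.1. Small Disagreement

Let $\mathcal L_\varepsilon=\{\Lambda\in\mathcal L:\|\Lambda-1\|_\infty\le\varepsilon\}$. For bounded $h$ with $\mathbb Eh=0$, define
$$\beta(v;h)=\max\bigl\{\mathbb E[h(u-u^\circ)]:\ 0\le u\le vp^\circ,\ \mathbb Eu=U^\circ(v)\bigr\},\qquad \Pi(h)=\int_0^1\beta(v;h)f(v)\,dv .$$
Thus $\beta$ is the largest perceived benefit from moving second-price rent among winning states at unchanged objective cost.

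**Theorem 2 (First-order value of knowing beliefs).** *Fix $F$ and $m$.*

*(i) $\Pi(\kappa h)=\kappa\Pi(h)$ for $\kappa\ge0$, and $\Pi(h)>0$ unless $h=0$ almost everywhere.*

*(ii) For every $\eta>0$, there are $\varepsilon>0$ and one commitment auction, safe on $\mathcal L_\varepsilon$, such that every $\boldsymbol\Lambda\in\mathcal L_\varepsilon^m$ satisfies*
$$\sum_i\bigl\{\Pi(h_i)-\eta\,\mathbb E|h_i|\bigr\}\le\operatorname{Rev}(\boldsymbol\Lambda)-R_0\le R^*(\boldsymbol\Lambda)-R_0\le\sum_i\bigl\{\Pi(h_i)+\eta\,\mathbb E|h_i|\bigr\}.$$

Along any path $\Lambda_i=1+\kappa h$ with $h\neq0$, the known-belief premium is therefore $m\kappa\Pi(h)+o(\kappa)$. The share collected for small $\kappa$ tends to one as $\eta\to0$, although the menu uses neither $h$ nor $\kappa$.

Every contract in this menu has $\mathbb Eb=0$, so the whole gain comes from higher bids. Higher minimum bids unlock more valuable schedules, and each buyer raises her bid until its marginal cost offsets the marginal benefit. The added revenue equals, to first order, the perceived benefit of the schedules. An informed seller would have charged the same amount directly.

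The restriction to a neighborhood cannot be removed. Let one buyer hold an incorrect optimistic belief $1+\kappa h$ and let the others be correct. The known-belief premium is $\kappa\Pi(h)+o(\kappa)$, while Theorem 1(ii) gives zero to every mechanism that is safe on all of $\mathcal L$.

### 5.2. Large Markets

With many buyers, safety on all of $\mathcal L$ is compatible with collecting nearly the whole premium. Fix $F$ and let $m$ grow.

**Theorem 3 (Safe rent extraction and its threshold).**

*(i) For all sufficiently large $m$, there is a safe commitment auction, depending only on $F$ and $m$, with the following property. For every $M>1$,*
$$\frac{\operatorname{Rev}(\boldsymbol\Lambda)-R_0}{S-R_0}\longrightarrow1$$
*uniformly over profiles of product beliefs that satisfy, for every $i$,*
$$\frac1M\le\ell_i\le M,\qquad \sup_x|G_i(x)-F(x)|>\frac{2(\log m)^3}{\sqrt m}.$$

*(ii) Uniformly over profiles of product beliefs with $\|\ell_i-1\|_\infty\le1/(\sqrt m\log m)$ for every $i$,*
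$$\frac{R^*(\boldsymbol\Lambda)-R_0}{S-R_0}\longrightarrow0 .$$

The contracts in part (i) apply a goodness-of-fit test to rivals' reports. A buyer receives a small price cap and, in return, gives up almost all her rent if those reports look like a sample from $F$. A mistaken buyer considers this event negligible, although it is almost certain. The test needs no knowledge of her alternative to $F$.

Because $R^*\le S$, the auction collects a $1-o(1)$ share of the known-belief premium for the beliefs in part (i). Along any fixed bounded direction $\ell_i=1+\kappa_m\chi$, the two parts place the transition at $\kappa_m=m^{-1/2}$, up to logarithmic factors. Running the mechanism of Theorem 1(i) instead with probability $1/m$ gives one safe mechanism with both properties.

## 6. Conclusion

A belief premium does not require knowledge of beliefs. Fair price schedules tied to minimum bids dominate Myerson's auction under statewise participation and nonnegative payments. Commitment auctions also approach the known-belief premium under small disagreement and in large markets with product beliefs. Statewise participation thus prevents losses but offers little protection for buyers' rents, which almost vanish in Theorem 3(i).

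The results have limits. The seller must know $F$, and the proofs use a continuum of values. Theorem 1(ii) treats one mistaken buyer and leaves open profiles with several incorrect optimists. Apart from Proposition 1, the results concern a designated equilibrium, as does the benchmark $R^*$. The perceived gains that induce acceptance in Theorem 3(i) are very small, so that result relies on exact optimization.

## References

Börgers T (2017) (No) foundations of dominant-strategy mechanisms: A comment on Chung and Ely (2007). *Rev. Econom. Design* 21(2):73–82.

Börgers T, Li J (2019) Strategically simple mechanisms. *Econometrica* 87(6):2003–2035.

Börgers T, Li J, Wang K (2024) Undominated mechanisms. Working paper.

Bose S, Ozdenoren E, Pape A (2006) Optimal auctions with ambiguity. *Theoret. Econom.* 1(4):411–438.

Budish EB, Takeyama LN (2001) Buy prices in online auctions: Irrationality on the internet? *Econom. Lett.* 72(3):325–333.

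Chung KS, Ely JC (2007) Foundations of dominant-strategy mechanisms. *Rev. Econom. Stud.* 74(2):447–476.

Eliaz K, Spiegler R (2008) Consumer optimism and price discrimination. *Theoret. Econom.* 3(4):459–497.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58(301):13–30.

Li J, Dworczak P (2021) Are simple mechanisms optimal when agents are unsophisticated? Working paper.

Lopomo G, Rigotti L, Shannon C (2021) Uncertainty in mechanism design. Preprint.

Lu L, Zhang C (2026a) Payment design under belief disagreement: Rent placement, bid resolution, and auction choice. arXiv:2610.05650.

Lu L, Zhang C (2026b) Mechanism design under belief disagreement: Allocation flexibility and rent capacity. arXiv preprint, November 2026.

Massart P (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18(3):1269–1283.

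Myerson RB (1981) Optimal auction design. *Math. Oper. Res.* 6(1):58–73.

Pham H, Yamashita T (2024) Auction design with heterogeneous priors. *Games Econom. Behav.* 145.

Tang ZG, Tao Y, Wang S (2026) Optimal pricing with unreliable signals. arXiv:2604.02758.

## Appendix A. Technical Proofs of Main Results

### Proof of Lemma 1.

(i) Each value can imitate every other value. Perceived rent is therefore convex and Lipschitz in $v$, with subgradient $\mathbb E[\Lambda_ip_i(v,\cdot)]$. It vanishes at $v=0$ by (IR), which gives the first identity. Integrating against $f$ and using $kf=1-F$ gives the second.

(ii) Fix a value profile without ties. Write $\varphi_j=\varphi(v_j)$, let $t_j$ be buyer $j$'s second price, and put $p_0=1-\sum_jp_j$. If all values are below $r$, the loss at this profile is $\sum_jp_j|\varphi_j|$ and every $\varphi(t_j)$ is zero, so the bound holds.

Otherwise let $i$ have the highest value. The loss is
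$$p_0\varphi_i+\sum_{j\ne i}p_j(\varphi_i-\varphi_j).$$
Since $t_j=v_i$ for $j\ne i$, the loss is at least $\sum_{j\ne i}p_j|\varphi_j-\varphi(t_j)|$. Since $\varphi(t_i)=\max\{0,\max_{j\ne i}\varphi_j\}$, it is also at least $(1-p_i)(\varphi_i-\varphi(t_i))$. Average these two bounds and integrate. $\square$

### Proof of Lemma 2.

Let rivals follow their plans, and first ignore the positive part in the payment rule. A buyer's payoff is then the sum of two terms.

The first comes from draws in which a rival leads. It depends on her action only through her report, which enters a second-price auction. Hence $\hat v=v$ maximizes it.

The second is $\frac1m\mathbb E[\Lambda(v-t)\mathbf 1\{t\le w\}]-\mathbb E[\Lambda b]$. Over $w\ge z$, it is maximized at $w=\max\{v,z\}$, where it equals $\frac1m\mathbb E[\Lambda u^\circ]+g(v;z,b)$.

The prescribed action thus maximizes the sum. Restoring the positive part leaves its payoff unchanged by hypothesis and weakly lowers the payoff of every deviation. So the plans form an SE.

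When buyer $i$ leads with value $v$, the underlying auction earns $K(w_i(v))$ in expectation. Also $R_0=\int Kf$. Adding the expected adjustments gives (3). $\square$

### Proof of Theorem 1(i).

*Step 1 (safety).* Offer the null contract and one cap contract $(y,z,B)$. If $v\le y$, then $-mb\le(t-v)_+\mathbf 1\{t\le z\}$, so $g\le0$. Only values $v>y$ accept.

An accepting buyer's outcome is the same as if she paid $t+mb$ on winning as lead and the second price on winning otherwise. On $\{t\le z\}$, we have $r\le t+mb\le y<v$. On $\{t>z\}$, she wins as lead only if $t\le v$, and pays $t$. When a rival leads, she is a truthful second-price bidder. Hence $\bar x_i+b_i\ge0$ and (IR) holds. Lemma 2 gives safety.

*Step 2 (strict gain).* Suppose $\mathbb E[\Lambda_ib]<0$. By (1), all values in some interval just below $z$ accept and bid $z$. By (2) and (3), revenue exceeds $R_0$.

Enumerate all cap contracts with rational $y$ and $z$ whose event $B$ is a nondegenerate closed box with rational corners inside $[0,y)^{m-1}$. Publicly draw the $n$th contract with probability $2^{-n}$ and run its auction. This lottery is safe. It suffices to show that $\Lambda$ is optimistic if $\mathbb E[\Lambda b]\ge0$ for every listed contract.

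*Step 3 (local comparisons).* Let $\lambda(\tau)=\mathbb E[\Lambda\mid t=\tau]$ for $\tau\in(r,1)$. The inequality $\mathbb E[\Lambda b]\ge0$ reads
$$\frac{\mathbb E[\Lambda(y-t)\mathbf 1_B]}{\mathbb E[(y-t)\mathbf 1_B]}\ \ge\ \frac{\int_y^z\lambda(\tau)(\tau-y)q(\tau)\,d\tau}{\int_y^z(\tau-y)q(\tau)\,d\tau}.$$
Fix a Lebesgue point $y$ of $\lambda$ and a rational box $B\subset[0,y)^{m-1}$. For $z$ close to $y$ we have $a<1$, so the inequality extends to $(y,z)$ by continuity from rational pairs. As $z\downarrow y$, its right side tends to $\lambda(y)$.

Lebesgue differentiation over rational cubes now gives $\Lambda\ge\lambda(y)$ almost everywhere on $\{t<y\}$. Hence, for almost every $y\in(r,1)$,
$$\lambda(y)\le\alpha(y):=\operatorname*{ess\,inf}_{\{t<y\}}\Lambda .$$

*Step 4 (optimism).* The function $\alpha$ is nonincreasing. Outside a null set, $\Lambda(s)\ge\alpha(y)$ for every rational $y\in(t(s),1]$. Since $\alpha$ has countably many jumps and $t$ has no atom above $r$, we get $\Lambda\ge\alpha(t)$ almost everywhere on $\{t>r\}$. Step 3 gives $\mathbb E[\Lambda\mid t]\le\alpha(t)$ there, so $\Lambda=\alpha(t)$ almost everywhere on $\{t>r\}$.

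Take $s,s'$ outside these null sets with $t(s)<t(s')$, and a rational $y$ between the two prices. Then $\Lambda(s)\ge\alpha(y)\ge\alpha(t(s'))=\Lambda(s')$. $\square$

### Proof of Theorem 1(ii).

Fix a safe mechanism and an optimistic belief $\Lambda=1+h$ for buyer 1. Her rivals hold correct beliefs throughout, so their strategies are fixed. An *option* is the pair of functions $(p(s),x(s))$ that buyer 1 obtains from the action planned for some value and belief. Every option is available to her at every value and belief.

Lemma 1(i), applied to the rivals, gives the following identity at any belief of buyer 1:
$$\operatorname{Rev}-R_0=-L+\bar{\mathbb E}[kp_1-u_1].\tag{4}$$

*Step 1 (a bound on every option).* If buyer 1 is correct, the last term of (4) vanishes. Safety then forces $L=0$, so $p_1=p^\circ$ almost everywhere by Lemma 1(ii). By Lemma 1(i), her rent at value $y$ is $U^\circ(y)$. Hence every option satisfies $\mathbb E[yp-x]\le U^\circ(y)$ for all $y\in[0,1]$.

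We strengthen this to
$$\mathbb E(yp-x)_+\le U^\circ(y).\tag{5}$$
Let $A=\{yp-x>0\}$. For $c>0$, let $(p',x')$ be the option chosen at value $y$ under the belief proportional to $\mathbf 1_A+c$. By optimality and then (IR),
$$\mathbb E[(\mathbf 1_A+c)(yp-x)]\le\mathbb E[(\mathbf 1_A+c)(yp'-x')]\le(1+c)\,U^\circ(y).$$
Letting $c\downarrow0$ proves (5).

*Step 2 (rearrangement).* This step is the Hardy–Littlewood argument. Fix $v$ and an option, and put $u=vp-x$. For $0\le a\le v$, we have $u-a\le(v-a)p-x$. So (5) gives
$$\mathbb E(u-a)_+\le U^\circ(v-a)=\mathbb E(u^\circ-a)_+ .$$
Suppose $\{t<\tau\}\subseteq A\subseteq\{t\le\tau\}$ up to null sets, and take $a=(v-\tau)_+$. Then $u^\circ\ge a$ on $A$ and $u^\circ\le a$ off $A$. Therefore
$$\mathbb E[u\mathbf 1_A]\le a\Phi(A)+\mathbb E(u-a)_+\le a\Phi(A)+\mathbb E(u^\circ-a)_+=\mathbb E[u^\circ\mathbf 1_A].$$
By optimism, every set $\{\Lambda>c\}$ has this form. Put $c_0=\operatorname{ess\,inf}\Lambda>0$. Integrating over $c>c_0$, and recalling Step 1, we obtain
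$$\mathbb E[(\Lambda-c_0)(u^\circ-u)]\ge0,\qquad \mathbb E[u^\circ-u]\ge0.\tag{6}$$
Let $D(v)$ be $\mathbb E[\Lambda u^\circ]$ minus the equilibrium perceived rent at value $v$ and belief $\Lambda$. By (6), $D\ge0$.

*Step 3 (safety at nearby beliefs).* For $0<\kappa<1$, let $(p_\kappa,u_\kappa)$ be buyer 1's outcome at belief $1+\kappa h$, and let $L_\kappa$ be the corresponding loss. Lemma 1(i) gives
$$\bar{\mathbb E}[kp_\kappa-u_\kappa]=-\kappa\,\bar{\mathbb E}[h(kp_\kappa-u_\kappa)].$$
In addition, $\int(kp^\circ-u^\circ)f\,dv=0$ in every state. Thus (4) becomes
$$\operatorname{Rev}-R_0=-L_\kappa-\kappa\,\bar{\mathbb E}[hk(p_\kappa-p^\circ)]-\kappa\,\bar{\mathbb E}[h(u^\circ-u_\kappa)].\tag{7}$$

We bound the last term using two incentive constraints at value $v$. First, belief $\Lambda$ can choose the option of belief $1+\kappa h$, so $\mathbb E[\Lambda(u^\circ-u_\kappa)]\ge D(v)$. Second, belief $1+\kappa h$ can choose the correct belief's option, whose rent $u_0$ has mean $U^\circ(v)$. So
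$$\mathbb E[u^\circ-u_\kappa]\le\kappa\,\mathbb E[h(u_\kappa-u_0)]\le\kappa\|h\|_\infty .$$
Subtracting gives $\mathbb E[h(u^\circ-u_\kappa)]\ge D(v)-\kappa\|h\|_\infty$. Safety and (7) now imply
$$L_\kappa+\kappa\int Df\le\kappa\|h\|_\infty\|k\|_\infty\,\bar{\mathbb E}|p_\kappa-p^\circ|+\kappa^2\|h\|_\infty .$$
In particular, $L_\kappa\to0$ as $\kappa\downarrow0$. Since $\varphi(v)\ne\varphi(t)$ almost everywhere, Lemma 1(ii) gives $\bar{\mathbb E}|p_\kappa-p^\circ|\to0$. Dividing the display by $\kappa$ and taking the limit yields $D=0$ almost everywhere.

*Step 4 (no gain).* Let $(p,x)$ be the option chosen under $\Lambda$ at a value $v\in(0,1)\setminus\{r\}$ with $D(v)=0$. Both inequalities in (6) must bind, so $\mathbb Eu=U^\circ(v)$. The affine function $y\mapsto\mathbb E[yp-x]$ thus lies below $U^\circ$ and touches it at $v$. Hence $\mathbb Ep=P(v)=\mathbb Ep^\circ$.

It follows that $\bar{\mathbb E}[kp_1-u_1]=\bar{\mathbb E}[kp^\circ-u^\circ]=0$. By (4), $\operatorname{Rev}-R_0=-L\le0$, and safety gives equality. $\square$

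### Proof of Corollary 1.

Let $\Lambda=\prod_j\ell(s_j)$ be optimistic. Off a null set, the intervals spanned by the values of $\Lambda$ on distinct level sets of $t$ have disjoint interiors. Only countably many can be nondegenerate, so $\Lambda$ is a function of $t$ almost everywhere on $\{t>r\}$.

For almost every $s_1>r$, the product $\ell(s_2)\cdots\ell(s_{m-1})$ is therefore almost everywhere constant on $[0,s_1)^{m-2}$. Since $m\ge3$, $\ell$ is almost everywhere constant on $[0,s_1)$. Letting $s_1\uparrow1$ gives $\ell=1$. An incorrect product belief is thus not optimistic, and Theorem 1(i) applies. $\square$

### Proof of Proposition 1.

On $\{t\le z\}$, an accepting buyer has $\bar x_i\ge t/m\ge-b$ at every action profile. The positive part never binds, so her payoff always separates as in the proof of Lemma 2.

The usual second-price comparisons then apply with the other components of her action held fixed. For $v>r$, a report $\hat v\ne v$ is weakly dominated, and so is a bid $w<v$. For $v<r$, a report $\hat v>r$ is weakly dominated. Hence $\max\{\hat v,r\}=\max\{v,r\}$ for all $v\ne r$, and every adjustment has objective mean zero.

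Every buyer with $v>r$ enters the underlying auction with a bid of at least $v$. That auction therefore earns at least its truthful revenue at almost every profile. $\square$

### Proof of Theorem 2.

Constants $C$ depend only on $F$ and $m$. In Steps 1 and 4–6 we fix one buyer, drop her index, and write $d=\mathbb E|h|$. Note that $0\le\beta\le d$ and that $\beta=0$ for $v\le r$.

*Step 1 (the knapsack).* For $v>r$ we have $0<U^\circ(v)<vP(v)$. Define
$$\theta(v)=\inf\{\theta:\ v\,\Phi(t\le v,\ h>\theta)\le U^\circ(v)\},$$
and put $\theta(v)=0$ for $v\le r$. Then $|\theta|\le\|h\|_\infty$ and, for $v>r$,
$$v\,\Phi(t\le v,\ h>\theta)\le U^\circ(v)\le v\,\Phi(t\le v,\ h\ge\theta).\tag{8}$$
Every feasible $u$ satisfies $\mathbb E[h(u-u^\circ)]=\mathbb E[(h-\theta)(u-u^\circ)]$. This is maximized by a schedule $u^*$ that equals $vp^\circ$ where $h>\theta$ and zero where $h<\theta$. By (8), such a schedule can be given mean $U^\circ(v)$. Hence, for $v\ne r$,
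$$\begin{aligned}\beta(v;h)&=\mathbb E\bigl[vp^\circ(h-\theta)_+-(h-\theta)u^\circ\bigr]\\&=\mathbb E\bigl[p^\circ\{t(h-\theta)_++(v-t)(\theta-h)_+\}\bigr].\end{aligned}\tag{9}$$
If $\Pi(h)=0$, then $h$ is almost everywhere constant on $\{t<v\}$ for almost every $v>r$, and so $h=0$. Homogeneity is immediate from the definition. This proves (i).

We also need two bounds on $\theta$. If $\theta(v)<0$, then (8) gives
$$\Phi(h\le\theta)\ge P(v)-U^\circ(v)/v=\mathbb E[tp^\circ]/v\ge rP(r).$$
Markov's inequality yields $\theta\ge-Cd$. If $\theta(v)>c>0$, then (8) gives $\Phi(h>c)\ge(v-r)P(r)$. The set $\{v:\theta(v)>c\}$ thus has length at most $\Phi(h>c)/P(r)$. Integrating over $c$, we conclude that
$$\theta\ge-Cd,\qquad \int_0^1|\theta|\,dv\le Cd.\tag{10}$$

*Step 2 (a score bound for known beliefs).* Let $\varepsilon\le1/2$ and consider any SE at $\boldsymbol\Lambda\in\mathcal L_\varepsilon^m$ satisfying (IR). For each buyer put $\vartheta=1/(1+\theta)$, so that $\vartheta\Lambda-1=\vartheta(h-\theta)$. By (IR),
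$$u\ge\vartheta\Lambda u-vp\,\vartheta(h-\theta)_+ .$$
Lemma 1(i) and Fubini's theorem then give $\bar{\mathbb E}x\le\bar{\mathbb E}[p\psi]$, where
$$\psi(v,s)=v+v\,\vartheta(v)\bigl(h(s)-\theta(v)\bigr)_+-\frac{\Lambda(s)}{f(v)}\int_v^1\vartheta f .$$
Since $\vartheta\le2$ and $|\vartheta-1|\le2|\theta|$, (10) implies
$$|\psi-\varphi|\le C_1(|h(s)|+d)$$
for a constant $C_1$ depending only on $F$ and $m$.

At the allocation $p^\circ$, we have $\int_0^v\mathbb E[\Lambda p^\circ]=\mathbb E[\Lambda u^\circ]$. Together with (9), this gives
$$\bar{\mathbb E}[p^\circ\psi]=\bar{\mathbb E}[tp^\circ]+\int\vartheta\beta f\le\frac{R_0}m+\Pi(h)+2\varepsilon d .$$

*Step 3 (allocation changes have no first-order value).* Restoring buyer indices, we have
$$\sum_i\bar{\mathbb E}[(p_i-p^\circ)\psi_i]=\sum_i\bar{\mathbb E}[(p_i-p^\circ)(\psi_i-\varphi)]-L .$$
By Lemma 1(ii), this is at most
$$\sum_i\bar{\mathbb E}\Bigl[|p_i-p^\circ|\bigl\{C_1(|h_i|+d_i)-\tfrac12|\varphi(v)-\varphi(t)|\bigr\}\Bigr].$$
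The term in braces is positive only if $|\varphi(v)-\varphi(t)|\le4C_1\varepsilon$. For each fixed $s$, this event has $F$-probability at most
$$\omega(\varepsilon)=\sup_\tau F\{v:|\varphi(v)-\varphi(\tau)|\le4C_1\varepsilon\}.$$
Here $\omega(\varepsilon)\to0$ because $\varphi^{-1}$ is uniformly continuous. Since $h_i$ depends only on $s$, the sum is at most $2C_1\omega(\varepsilon)\sum_id_i$. With Step 2,
$$R^*(\boldsymbol\Lambda)-R_0\le\sum_i\bigl\{\Pi(h_i)+(2\varepsilon+2C_1\omega(\varepsilon))\,d_i\bigr\}.\tag{11}$$

*Step 4 (the menu and its safety).* Fix a small $\delta\in(0,r)$. For each $z\in\{r+3\delta,r+4\delta,\dots\}\cap[0,1]$, offer every $b$ with $\mathbb Eb=0$ such that
$$\begin{cases}-t\le b\le z-2\delta-t&\text{on }\{t\le z-2\delta\},\\ b=-\delta/m&\text{on }\{z-2\delta<t\le z\},\\ b=0&\text{on }\{t>z\}.\end{cases}\tag{12}$$
Each such set is weakly compact in $L^2(\Phi)$, so these contracts and the null contract form a menu. Let $q_{\min}>0$ be the minimum of $q$ on $[r,1]$, and take $\varepsilon<\min\{1/2,\ q_{\min}\delta^2/(4m)\}$.

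For $\Lambda\in\mathcal L_\varepsilon$, the first term of (1) is $-\mathbb E[hb]\le d\le\varepsilon$. If $v\le z-\delta$, the subtracted term is at least $q_{\min}\delta^2/(4m)$. So a contract is chosen only by values $v>z-\delta$, and every bid satisfies $0\le w(v)-v<\delta$.

Consider a buyer who chooses a non-null contract $(z,b)$.

- On $\{t\le z-2\delta\}$, every rival bid is below $t+\delta\le z-\delta<v$. She wins surely and $\bar x\in[t,t+\delta]$. Thus $0\le\bar x+b\le z-\delta<v$.
- On $\{z-2\delta<t\le z\}$, she wins as lead, so $\bar x+b\ge(t-\delta)/m\ge0$. Her rent is at least $(v-t+\delta)/m\ge0$.
- On $\{t>z\}$, there is no adjustment and she wins only at prices of at most $v$.

By Lemma 2, the auction is safe on $\mathcal L_\varepsilon$.

*Step 5 (revenue recovers the perceived gain).* Let $\Gamma(v)$ be the largest gain in the menu. It is a maximum of finitely many Lipschitz functions, with $\Gamma(0)=0$ and $0\le\Gamma\le d$. By (1), almost everywhere
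$$\Gamma'(v)=\frac1m\mathbb E[\Lambda\mathbf 1\{v<t\le w(v)\}].$$
Put $\pi(v)=\Phi(v<t\le w(v))/m$. Then $\Gamma'/(1+\varepsilon)\le\pi\le2\Gamma'$.

If $w(v)>v$, then $v>r$. By uniform continuity of $k$, there is $\omega_1(\delta)\to0$ such that $f(v)k(\tau)\ge1-F(v)-\omega_1(\delta)$ whenever $|\tau-v|\le\delta$. By (2), the buyer's term in (3) is therefore at least
$$\int(1-F-\omega_1)\pi\ \ge\ \frac1{1+\varepsilon}\int(1-F)\Gamma'-2\omega_1\Gamma(1)\ \ge\ \int\Gamma f-(\varepsilon+2\omega_1)d.\tag{13}$$
The last inequality uses $\int(1-F)\Gamma'=\int\Gamma f\le d$.

*Step 6 (the menu approximates the knapsack).* Let $\delta<1/16$ and $v\ge r+\sqrt\delta$. Choose a minimum bid $z\in(v-\delta,v]$ and put $b^*=u^\circ-u^*$. Then $\mathbb Eb^*=0$ and $-\mathbb E[hb^*]=\beta(v;h)$. Moreover, $-t\le b^*\le v-t$ on $\{t\le v\}$ and $b^*=0$ elsewhere.

Let $b^-$ and $b^+$ be the smallest and largest functions satisfying (12). Define $b^1=\min\{b^*,b^+\}$ on $\{t\le z-2\delta\}$ and $b^1=b^+$ elsewhere. Then $b^1$ satisfies (12), and
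$$|b^1-b^*|\le3\delta+2\cdot\mathbf 1\{v-3\delta<t\le v\}.$$
Since $v-3\delta>r$, this gives $|\mathbb Eb^1|\le C\delta$. For small $\delta$, we also have
$$\mathbb Eb^-\le-rP(r),\qquad \mathbb Eb^+\ge(\sqrt\delta-3\delta)P(r)-C\delta^2\ge\tfrac12\sqrt\delta\,P(r).$$
Mixing $b^1$ with $b^-$ or $b^+$, with weight at most $C\sqrt\delta$ on the latter, therefore produces a mean-zero $b$ satisfying (12). Because $z\le v$, the second term of (1) vanishes, and
$$\Gamma(v)\ge-\mathbb E[hb]\ge\beta(v;h)-C\sqrt\delta\,d-2\,\mathbb E\bigl[|h|\mathbf 1\{v-3\delta<t\le v\}\bigr].$$
The last term integrates over $v$ to at most $6\delta d$. Values below $r+\sqrt\delta$ contribute at most $C\sqrt\delta\,d$ to $\Pi(h)$. Hence $\int\Gamma f\ge\Pi(h)-C\sqrt\delta\,d$.

Combine this with (13), and choose first $\delta$ and then $\varepsilon$ small. This gives the first inequality in (ii), and (11) gives the last. The middle inequality holds by the definition of $R^*$. $\square$

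### Proof of Theorem 3.

*Step 1 (the size of the gap).* Let $f_{\min}$ and $f_{\max}$ be the extremes of $f$. The gap $S-R_0$ equals total buyer rent $m\int U^\circ f$ plus a no-sale loss of at most $F(r)^m$. Moreover,
$$m\int U^\circ f=m\int_r^1(1-F)F^{m-1}\,dv\ge\frac m{f_{\max}}\int_{F(r)}^1(1-x)x^{m-1}\,dx=\frac{1+o(1)}{m f_{\max}}.$$
Errors of order $o(1/m)$ are therefore negligible relative to $S-R_0$.

*Step 2 (the menu).* Put
$$\rho=\frac{(\log m)^3}{\sqrt m},\qquad \delta=\frac1{m\log m},\qquad N=\lceil(\log m)^2\rceil .$$
Let $y_0=1$ and, for $n=1,\dots,N$, put
$$y_n=1-n\delta,\qquad \gamma_n=e^{-n(\log m)^2},\qquad z_n=y_n+\gamma_n .$$
For large $m$, we have $\gamma_n\le\delta$ and hence $z_n\le y_{n-1}$. Let $T$ be the set of states whose empirical distribution function is everywhere within $\rho$ of $F$. Contract $n$ has minimum bid $z_n$ and adjustment
$$b_n=(y_n-\delta-t)_+\mathbf 1_T-\frac1m(t-y_n)\mathbf 1\{y_n<t\le z_n\}.$$

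We use two estimates. First, the empirical distribution function of $m-1$ independent draws is farther than $\rho$ from the true one, in supremum norm, with probability at most $2e^{-2(m-1)\rho^2}$ (Massart 1990). This is at most $\nu:=2e^{-(\log m)^6}$. Hence $\Phi(T^c)\le\nu$. Likewise, a product belief with $\sup|G-F|>2\rho$ assigns probability at most $\nu$ to $T$.

Second, the interval $[1-(N+2)\delta,1]$ has length $O(\log m/m)$ and eventually lies above $r$. Under a product belief with $1/M\le\ell\le M$, the density of $t$ there is $(m-1)G^{m-2}\ell f$. It lies between $m^{-C}$ and $m^C$, where $C$ now depends only on $F$ and $M$. Under $\Phi$, the same holds with $C$ depending only on $F$.

In particular, for large $m$,
$$\mathbb Eb_n\ge\tfrac12m^{-C}\delta^2-\nu-m^C\gamma_1^2>0 .$$
So these contracts and the null contract form a menu.

*Step 3 (safety).* Let beliefs be arbitrary in $\mathcal L$. If $v\le y_n$, then $-mb_n\le(t-v)_+\mathbf 1\{t\le z_n\}$, so contract $n$ is not chosen. Every bid therefore exceeds its value by less than $\delta$. Consider a buyer who chooses contract $n$, so that $v>y_n$.

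- On $\{t\le y_n-\delta\}$, she wins surely and $\bar x\le t+\delta$. Her payment lies in $[0,y_n]$.
- On $\{y_n<t\le z_n\}$, the adjustment reduces her price as lead to $y_n$.
- Elsewhere there is no adjustment, and she wins only at prices of at most $v$.

Thus $\bar x+b_n\ge0$ and (IR) holds. Lemma 2 gives safety.

*Step 4 (contract choice).* Fix a product belief as in (i), and let $V_n=-\mathbb E[\Lambda b_n]$. The two estimates give
$$\tfrac12m^{-C-1}\gamma_n^2-\nu\le V_n\le m^C\gamma_n^2 .$$
Now $\gamma_{n+1}^2=\gamma_n^2e^{-2(\log m)^2}$, and $\gamma_N^2\ge e^{-4(\log m)^4}$. Hence $V_1>V_2>\dots>V_N>0$ for large $m$, uniformly over these beliefs.

Take $v\ge y_{N-1}$, and let $n\ge1$ be the least index with $y_{n-1}\le v$. Then $z_n\le v$ and $y_n\ge v-2\delta$. Contract $n$ has gain $V_n>0$, while each contract $n'>n$ has gain at most $V_{n'}<V_n$. She therefore chooses an index of at most $n$. Consequently,
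$$\mathbb Eb_v\ge U^\circ(v-3\delta)-\nu-m^C\gamma_1^2\ge U^\circ(v)-3\delta P(v)-o(m^{-2}).$$

*Step 5 (revenue).* By (3) and $m\int Pf\le1$,
$$\operatorname{Rev}-R_0\ge m\int_0^1U^\circ f-m\int_0^{y_{N-1}}U^\circ f-3\delta-o(1/m).$$
Since $U^\circ(v)\le F(v)^m/(mf_{\min})$, the subtracted integral term is at most $F(y_{N-1})^{m}/(mf_{\min})$. This is $o(1/m)$, because
$$F(y_{N-1})^m\le e^{-f_{\min}m(N-1)\delta}\to0 .$$
Also $\delta=o(1/m)$. Step 1 and $\operatorname{Rev}\le S$ now prove (i).

*Step 6 (below the threshold).* Put $a=1/(\sqrt m\log m)$ and suppose $\|\ell-1\|_\infty\le a\le1/2$. Then $|\log\ell|\le2a$ and $|\log\ell-(\ell-1)|\le a^2$. The mean of $\log\ell$ is therefore at most $2a^2$ in absolute value under both $F$ and $G$.

A sum of $m-1$ independent variables, each with range of length $4a$, deviates from its mean by more than $x$ with probability at most $2\exp\{-x^2/(8(m-1)a^2)\}$ (Hoeffding 1963). Take $x=(\log m)^{-1/4}$ and $\xi=2x$. For large $m$, we have $|\log\Lambda|\le\xi$ outside an event whose probability under both laws is at most
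$$\nu'=2e^{-(\log m)^{3/2}/8}=o(m^{-2}).$$

In any SE satisfying (IR), both $u_i$ and $p_i$ lie in $[0,1]$. Hence
$$\mathbb Eu_i\ge e^{-\xi}\,\mathbb E[\Lambda_iu_i]-\nu',\qquad \mathbb E[\Lambda_ip_i]\ge e^{-\xi}\,\mathbb Ep_i-\nu' .$$
By Lemma 1(i), $\bar{\mathbb E}u_i\ge e^{-2\xi}\,\bar{\mathbb E}[kp_i]-2\nu'$. Revenue is therefore at most
$$\sum_i\bar{\mathbb E}\bigl[p_i\{e^{-2\xi}\varphi+(1-e^{-2\xi})v\}\bigr]+2m\nu'\le R_0+(1-e^{-2\xi})(S-R_0)+o(1/m).$$
Since $\xi\to0$, Step 1 proves (ii). $\square$

## Appendix B. Verification of the Motivating Example

Divide all amounts by 120. Then $F(v)=v$, $r=1/2$, and $R_0=5/12$. The option is the cap contract with $y=13/24$, $z=3/4$, and $B=\{t\le y\}$, offered to a fixed lead buyer, so the factor $1/m$ is dropped. Both expectations defining $a$ equal $25/1152$, so $a=1$.

Under $G(s)=s^2$, the buyer assigns probability $9/16$ to $\{t\le3/4\}$. Her expected second-price payment on this event, weighted by its probability, is $31/96$. The flat price saves her
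$$\frac{31}{96}-\frac{13}{24}\cdot\frac9{16}=\frac7{384}.$$
For $1/2\le v<3/4$, the minimum bid costs her
$$\int_v^{3/4}(\tau-v)\,2\tau\,d\tau=\frac9{32}-\frac{9v}{16}+\frac{v^3}3 .$$
She accepts above the root $v^*\approx0.58817$ of $128v^3-216v+101=0$, which corresponds to \$70.58. By (2), $K'(\tau)=1-\tau$, so revenue rises by
$$\int_{v^*}^{3/4}(\tau-v^*)(1-\tau)\,d\tau\approx0.00398 .$$
In the original units, this is 48 cents.
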